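\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{prop}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\feas}{\mathcal F}
\newcommand{\err}{\mathcal E}
\newcommand{\Clip}{\mathrm{Clip}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\emax}{\eta_{\max}}
\newcommand{\emin}{\eta_{\min}}
\newcommand{\ii}{\mathrm{i}}

\title{On the Last Iterate of AMSBound \\ and its Separation from SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
AdaBound and AMSBound clip their parameter-wise learning rates between two bound functions $\eta_l$ and $\eta_u$ in order to behave like SGD. Savarese (2019) proved $O(\sqrt T)$ regret for both when the bounds approach each other quickly. For AMSBound this requirement looks superfluous, since its regret is $O(\sqrt T)$ even with constant bounds.

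We show that the gap between the bounds is paid for by the last iterate, and we determine the exact price. On Lipschitz convex problems, with a fixed ratio $\eta_u/\eta_l>1$, the worst-case error of AMSBound after $T$ steps is
\[
\Theta\Big(T^{-\frac{1-\theta}{2(1+\theta)}}\Big), \qquad \theta=\frac2\pi\arccos\sqrt{\eta_l/\eta_u}.
\]
Every such ratio is therefore polynomially worse than SGD: a ratio of $2$ gives $T^{-1/6}$ and a ratio of $4$ gives $T^{-1/10}$. The lower bound needs no noise, while the upper bound allows noise, and both allow momentum. For bounds that converge to each other, the last iterate matches SGD up to logarithmic factors if and only if $\eta_u(T)/\eta_l(T)-1=O((\log\log T/\log T)^2)$.
\end{abstract}

\section{Introduction}
\label{sec-intro}

Given a convex function $f$ and a compact convex set $\feas\subset\R^d$, we want to solve
\begin{equation}
\min_{x\in\feas} f(x)
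\end{equation}
using bounded stochastic gradients. The methods of interest keep a moving average $m_t$ of the gradients and take projected steps
\begin{equation}
\label{eq:update}
x_{t+1}=\Pi_{\feas,\mathrm{diag}(\eta_t^{-1})}\left(x_t-\eta_t\odot m_t\right).
\end{equation}
In SGD all entries of $\eta_t$ are equal and of order $1/\sqrt t$. Its regret is $O(\sqrt T)$, so the average of its iterates has error $O(1/\sqrt T)$. Returning the last iterate instead, as is done in practice, costs only a factor $\log T$ \citep{shamir,harvey}. Constant momentum does not remove this factor \citep{li}.

Adam \citep{adam} and AMSGrad \citep{amsgrad} compute each entry of $\eta_t$ from the gradients seen in that coordinate. \citet{adabound} proposed to clip these entries to the interval $[\eta_l(t),\eta_u(t)]/\sqrt t$, and called the resulting methods AdaBound and AMSBound. \citet{savarese} refuted their regret bound for AdaBound, and proved $O(\sqrt T)$ regret for both methods, with decaying momentum, under the assumption
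\begin{equation}
\label{eq:M}
\eta_u(t)\le R_\infty,\qquad \frac{t}{\eta_l(t)}-\frac{t-1}{\eta_u(t-1)}\le M \qquad\text{for all } t.
\end{equation}
His counterexample relies on the non-convergence of Adam and does not apply to AMSBound. Indeed, constant bounds $\eta_l<\eta_u$ violate \eqref{eq:M}, yet they make the learning rates of AMSBound non-increasing, so the analysis of AMSGrad \citep{amsgrad,alacaoglu} gives $O(\sqrt T)$ regret. Judged by regret, AMSBound is within a constant factor of SGD as soon as its learning rates are.

Last iterates of adaptive methods have been studied recently. \citet{preob} found the tight rate $T^{-1/4}$ for tuned AdaGrad-Norm, whose learning rate is a scalar, and left coordinate-wise methods open. \citet{ou} showed that AdaGrad has no uniform last-iterate rate under a general stochastic oracle. Both works use late learning rates that are much larger than $1/\sqrt T$, which is what clipping rules out. For monotone learning rates that stay within a constant factor of those of SGD, we know of no earlier lower bound beyond the logarithmic one.

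In Section \ref{sec-slow} we construct a deterministic convex problem on which the last iterate of AMSBound is polynomially worse than that of SGD, for every ratio $\eta_u/\eta_l>1$. In Section \ref{sec-guarantee} we prove a guarantee with the same exponent. It also shows that, under \eqref{eq:M}, the last iterates of both AdaBound and AMSBound converge at the rate of SGD up to logarithms. In Section \ref{sec-sgd} we determine how far \eqref{eq:M} can be relaxed before AMSBound loses this property.

\section{Notation}
\label{sec-notation}

Products ($\odot$), quotients, roots, maxima and clipping of vectors act entry by entry, with $\Clip(z,l,u)=\max(\min(z,u),l)$ and $\alpha/0=\infty$. We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for a standard basis vector, $x_{t,i}$ for entry $i$ of $x_t$, and $z_+=\max(z,0)$. The projection $\Pi_{\feas,A}(z)$ minimizes $\|A^{1/2}(x-z)\|$ over $x\in\feas$.

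The regret bound in Corollary 2 of \citet{savarese} depends on the problem through $dD_\infty^2$, where $D_\infty$ is the $\ell_\infty$-diameter of $\feas$, and through the largest gradient norm. We fix the same two quantities. A \emph{$(D,G)$-problem} consists of a dimension $d$, a compact convex $\feas\subset\R^d$ with $dD_\infty^2\le D^2$, a point $x_1\in\feas$, and i.i.d.\ differentiable convex losses $f_t$ with $\|\nabla f_t\|\le G$ on $\feas$. The objective is $f=\E f_t$, and $x^*$ minimizes it over $\feas$. The problem is \emph{deterministic} if $f_t=f$. For the iterates of AMSBound we set
\[
\err_T=\sup_{(D,G)\text{-problems}} \E f(x_T)-f(x^*).
\]

Throughout, $\alpha>0$, $\beta_2\in[0,1)$, and $\beta_{1t}\in[0,\beta_1]$ is non-increasing with $\beta_1<1$. This includes constant momentum and $\beta_{1t}=\beta_1/t$. Bound functions satisfy $0<\eta_l(t)\le\eta_u(t)<\infty$. We call them \emph{$\Lambda$-regular at $T$} if each $\eta\in\{\eta_l,\eta_u\}$ satisfies
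\begin{equation}
\label{eq:regular}
\Lambda^{-1}\le\eta(t)\le\Lambda,\qquad |\eta(t)-\eta(s)|\le\Lambda|t-s|/T
\qquad\text{for all integers } s,t\in[T/2,T].
\end{equation}
Constant bounds are regular, and so are the usual ones (Claim \ref{claim:default}). Define
\begin{equation}
\label{eq:theta}
\sigma=\sqrt{\frac{\eta_l(T)}{\eta_u(T)}},\qquad
\theta=\frac2\pi\arccos\sigma\in[0,1),\qquad
\rho(\theta)=\frac{1-\theta}{2(1+\theta)}.
\end{equation}
Regularity gives $\sigma\ge1/\Lambda$, and hence $1-\theta\ge2/(\pi\Lambda)$. The letters $c,C$ denote positive constants that may change between occurrences. They depend only on $D,G,\Lambda,\alpha,\beta_1,\beta_2$, and in particular not on $T$, $d$ or $\theta$.

\section{AMSBound's Polynomially Slow Last Iterate}
\label{sec-slow}

\begin{algorithm}
\caption{\textsc{AMSBound} \citep{adabound}}
\label{alg}
\textbf{Input:} $x_1\in\feas$, $\alpha$, $\{\beta_{1t}\}$, $\beta_2$, bound functions $\eta_l,\eta_u$
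\begin{algorithmic}[1]
\State $m_0=v_0=\hat v_0=0$
\For{$t=1,2,\dots$}
\State $g_t=\nabla f_t(x_t)$
\State $m_t=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t$
\State $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$ and $\hat v_t=\max(\hat v_{t-1},v_t)$
\State $\eta_t=\Clip\big(\alpha/\sqrt{\hat v_t},\eta_l(t),\eta_u(t)\big)/\sqrt t$
\State $x_{t+1}=\Pi_{\feas,\mathrm{diag}(\eta_t^{-1})}(x_t-\eta_t\odot m_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} states the method. Using $v_t$ in place of $\hat v_t$ gives AdaBound. Taking $\eta_l=\eta_u$ gives the dampened momentum SGD studied by \citet{savarese}. As in \citet{alacaoglu}, we will read the momentum update backwards:
\begin{equation}
\label{eq:momentum}
g_t=m_t+\nu_t(m_t-m_{t-1}),\qquad \nu_t=\frac{\beta_{1t}}{1-\beta_{1t}}\le\nu:=\frac{\beta_1}{1-\beta_1}.
\end{equation}

If $G$ is very small compared with $\alpha$, every learning rate sits at the upper bound and AMSBound is momentum SGD. A lower bound must exclude this case, so we assume that one gradient can move a learning rate to the lower bound:
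\begin{equation}
\label{eq:G}
G\ge\frac{4\alpha\Lambda}{(1-\beta_1)\sqrt{1-\beta_2}}.
\end{equation}

\begin{thm}
\label{thm:lower}
Assume \eqref{eq:G}. There are constants $\epsilon,c,C>0$, depending only on $D,G,\Lambda,\alpha,\beta_1,\beta_2$, with the following property. Let the bound functions be $\Lambda$-regular at $T$ with $\theta>0$, and let $n\ge1$ be an integer with $n^{1+\theta}\le\epsilon T$. Then there is a deterministic $(D,G)$-problem of dimension $d\le Cn$ on which AMSBound satisfies
\begin{equation}
f(x_T)-f(x^*)\ge c\,\theta^2\,\frac{n^\theta}{\sqrt T}.
\end{equation}
In particular, $\err_T\ge c\,\theta^2\,T^{-\rho(\theta)}$ for all $T\ge1/\epsilon$.
\end{thm}

The iterates will form a wave that travels across the coordinates, one coordinate per step. Each coordinate rises while its learning rate is at the upper bound. At the crest it receives a large gradient, and it then falls with its learning rate at the lower bound. For a suitable shape of the wave, this asymmetry lets a convex function increase along the trajectory.

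Let $b=\theta/2$, so that $\sigma=\cos\pi b$. The shape, and the relative inverse learning rate along it, are
\begin{equation}
\phi(z)=\begin{cases}(n^b-|z|^b)_+,& z<0,\\ (n^b-\sigma z^b)_+,& z\ge0,\end{cases}
\qquad\qquad
w(z)=\begin{cases}\sigma^2,&z<0,\\1,&z\ge0.\end{cases}
\end{equation}
The function $\phi$ vanishes outside $(-n,Ln)$, where $L=\sigma^{-1/b}\ge1$. Since $-\log\cos\pi b\le\pi b\tan\pi b\le\pi b\Lambda$, we have $L\le e^{\pi\Lambda}$. For $k\in\Z$ put $\Delta_k=\phi(k+1)-\phi(k)$ and $\psi_k=-w(k)\Delta_k$. Then
\begin{equation}
\label{eq:Delta}
|\psi_k|\le|\Delta_k|\le1,\qquad \sum_k|\Delta_k|=2n^b,\qquad
\sum_k\Delta_k^2\le2\Big(1+b^2\sum_{k\ge1}k^{2b-2}\Big)\le C,
\end{equation}
where the last step uses $1-2b\ge2/(\pi\Lambda)$.

\begin{lem}
\label{lem:wave}
Let $\kappa=\sigma^2b^2n^{\theta-1}$. For every integer $j$ with $|j|\le n$,
\begin{equation}
J(j):=\sum_{k\in\Z}\psi_k\big(\phi(k)-\phi(k-j)\big)\ \ge\ \kappa j_+-C.
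\end{equation}
\end{lem}

\begin{proof}
Consider the integral $I_n(j)=-\int w(z)\phi'(z)(\phi(z)-\phi(z-j))\,dz$. On each interval $[k,k+1)$ the function $w$ is constant, and $\phi$ is monotone and absolutely continuous. Hence
\[
|J(j)-I_n(j)|\le\sum_k|\Delta_k|\big(|\Delta_k|+|\Delta_{k-j}|\big)\le C.
\]
By scaling, $I_n(j)=n^{2b}I_1(j/n)$. It thus suffices to take $n=1$ and show, for real $y\in(0,1]$, that $I_1(y)\ge\sigma^2b^2y$ and $I_1(-y)\ge0$.

Let $U,U',V,V'$ be independent. Here $U,U'$ have distribution function $u^b$ on $[0,1]$, and $V,V'$ are distributed as $LU$, with distribution function $\sigma v^b$ on $[0,L]$. Then $\phi(z)=\Pr(-U<z<V)$. Moreover, $-\phi'$ is the density of $V'$ on $z>0$, and $\phi'$ is the density of $-U'$ on $z<0$. Therefore
\[
I_1(\pm y)=\E\big[\phi(V')-\phi(V'\mp y)\big]-\sigma^2\,\E\big[\phi(-U')-\phi(-U'\mp y)\big].
\]
Write $P(y)=\Pr(U+V<y)$ and $Q(y)=\Pr(0<U-U'<y)$. We have $\E\phi(V')=\E\phi(-U')=\frac12$ and
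\begin{align*}
\E\phi(V'-y)&=\tfrac12+Q(y/L)-P(y), & \E\phi(-U'-y)&=\tfrac12-Q(y),\\
\E\phi(V'+y)&=\tfrac12-Q(y/L), & \E\phi(-U'+y)&=\tfrac12+Q(y)-P(y).
\end{align*}
This gives
\begin{equation}
\label{eq:I}
I_1(y)=P(y)-Q(y/L)-\sigma^2Q(y),\qquad I_1(-y)=Q(y/L)+\sigma^2Q(y)-\sigma^2P(y).
\end{equation}

Let $B=\Gamma(1+b)^2/\Gamma(1+2b)$. Since $y\le1$, the Beta integral gives $\Pr(U+U'<y)=By^{2b}$ and $P(y)=\sigma By^{2b}$. We claim that, for all $y\in(0,1]$,
\begin{equation}
\label{eq:Q}
\frac B2\,y^{2b}\le Q(y)\le\frac{B}{2\sigma}\,y^{2b}-b^2y.
\end{equation}
The left inequality holds because $2Q(y)=\Pr(|U-U'|<y)\ge\Pr(U+U'<y)$. For the right one, extend the density $bu^{b-1}$ to all of $(0,\infty)$. Under the resulting product measure, the strip $\{0<u-u'<y\}$ has mass
\[
\int_0^y\!\!\int_0^\infty b^2u^{b-1}(u+s)^{b-1}\,du\,ds
=\frac{\Gamma(1+b)\Gamma(1-2b)}{2\Gamma(1-b)}\,y^{2b}
=\frac{B}{2\cos\pi b}\,y^{2b},
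\]
where we used $\Gamma(1+z)\Gamma(1-z)=\pi z/\sin\pi z$ at $z=b$ and $z=2b$. To obtain $Q(y)$ we remove the part with $u>1$. By concavity its mass is
\[
\int_1^\infty bu^{b-1}\big(u^b-(u-y)^b\big)\,du\ge y\int_1^\infty b^2u^{2b-2}\,du\ge b^2y.
\]
As $\cos\pi b=\sigma$, this proves \eqref{eq:Q}. Since $L^{-2b}=\sigma^2$, it follows that
\[
\sigma^2By^{2b}\le Q(y/L)+\sigma^2Q(y)\le\sigma By^{2b}-\sigma^2b^2y.
\]
Substituting in \eqref{eq:I} gives $I_1(y)\ge\sigma^2b^2y$ and $I_1(-y)\ge\sigma^2(1-\sigma)By^{2b}\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We prescribe the iterates, derive the gradients that produce them, and then fit a convex function to these gradients. As in \citet{harvey}, and in convex interpolation generally \citep{taylor}, the function is a maximum of affine pieces, one per iterate. Below, the constants $C$ do not depend on $\epsilon$, and $\epsilon\in(0,1/4)$ is chosen small enough to meet finitely many conditions.

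\medskip\noindent\textbf{The trajectory.}
Let $N=\lceil Ln\rceil$. Then $n+N\le Cn\le C\epsilon T\le T/2$. We use a local time $\tau\in\{-N,\dots,n\}$, which stands for step $t(\tau)=T-n+\tau$, and coordinates $i\in\{-N-1,\dots,2n\}$. Put $h=\eta_l(T)/\sqrt T$ and $S=(1-\beta_1)G/3$. For $-N\le\tau\le n+1$ define
\begin{equation}
W_\tau=\big(\phi(\tau_+-i)\big)_i,\qquad z_\tau=e_{\tau-1}+\epsilon W_\tau,\qquad \xi_\tau=hSz_\tau.
\end{equation}
The coordinate range contains every $i\in\Z$ with $\phi(\tau_+-i)\ne0$, so sums over $i$ may be extended to $\Z$. All entries of $z_\tau$ lie in $[0,2n^b]$.

The intended learning rate $\bar\eta_{\tau,i}$ is $\eta_l(t)/\sqrt t$ for $i\le\tau$ and $\eta_u(t)/\sqrt t$ for $i>\tau$, where $t=t(\tau)$. The intended momentum is $\bar m_\tau=(\xi_\tau-\xi_{\tau+1})/\bar\eta_\tau$. By \eqref{eq:regular}, $h/\bar\eta_{\tau,i}$ equals $w(\tau-i)$ up to a relative error of at most $Cn/T$. Hence
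\begin{equation}
\bar m_\tau=S(p_\tau+\epsilon q_\tau+r_\tau),\qquad
p_\tau=e_{\tau-1}-e_\tau,\qquad
q_\tau=\begin{cases}(\psi_{\tau-i})_i,&\tau\ge0,\\0,&\tau<0,\end{cases}
\end{equation}
where, by \eqref{eq:Delta} and $n^{1+2b}\le\epsilon T$, the remainder satisfies
\begin{equation}
\label{eq:remainder}
\|r_\tau\|_1\le Cn^{1+b}/T\le C\epsilon n^{-b}.
\end{equation}

For a sequence $(a_\tau)_{\tau\ge-N}$ write $\tilde a_\tau=a_\tau+\nu_{t(\tau)}(a_\tau-a_{\tau-1})$, with $a_{-N-1}=0$. In view of \eqref{eq:momentum}, the intended gradient is
\[
\bar g_\tau=S(\tilde p_\tau+\epsilon\tilde q_\tau+\tilde r_\tau).
\]
Its main part is, with $t=t(\tau)$,
\begin{equation}
\label{eq:spike}
\tilde p_\tau=\begin{cases}
(1+\nu_t)(e_{\tau-1}-e_\tau),&\tau=-N,\\
(1+2\nu_t)e_{\tau-1}-(1+\nu_t)e_\tau-\nu_te_{\tau-2},&\tau>-N,
\end{cases}
\end{equation}
and $\|\bar g_\tau/S-\tilde p_\tau\|\le C\epsilon$ by \eqref{eq:Delta} and \eqref{eq:remainder}. In particular, $\|\bar g_\tau\|\le S(\sqrt6/(1-\beta_1)+C\epsilon)\le G$.

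\medskip\noindent\textbf{The learning rates.}
Suppose that these coordinates receive zero gradients before step $t(-N)$, and the gradients $\bar g_\tau$ from then on. While $\tau<i$, all gradients in coordinate $i$ have magnitude at most $CS\epsilon\le\alpha/\Lambda$. Thus $\alpha/\sqrt{\hat v_{t,i}}\ge\Lambda$, and the upper bound is active. At $\tau=\max(i,-N)$ we have $|\bar g_{\tau,i}|\ge S(1-C\epsilon)\ge3S/4$. From that step on, \eqref{eq:G} gives
\[
\sqrt{\hat v_{t,i}}\ge\tfrac34S\sqrt{1-\beta_2}\ge\alpha\Lambda,
\]
and the lower bound is active. So AMSBound computes exactly the learning rates $\bar\eta_\tau$ and the momenta $\bar m_\tau$, and its step from $\xi_\tau$ leads to $\xi_{\tau+1}$.

\medskip\noindent\textbf{Convexity.}
We claim that, for all distinct $\tau,s\in\{-N,\dots,n\}$,
\begin{equation}
\label{eq:key}
\ip{\bar g_\tau/S}{z_\tau-z_s}\ge1-C\epsilon+\epsilon^2\kappa(\tau_+-s_+).
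\end{equation}
We expand the left side and bound the terms in turn.

By \eqref{eq:spike}, entry $\tau-1$ of $\tilde p_\tau$ is at least $1$ and all other entries are non-positive. Hence $\ip{\tilde p_\tau}{e_{\tau-1}-e_{s-1}}\ge1$.

Adjacent entries of any $W_s$ differ by at most $1$, so $|\ip{\tilde p_\tau}{W_\tau-W_s}|\le C$. Also $|\ip{\tilde q_\tau}{e_{\tau-1}-e_{s-1}}|\le C$. Both terms come with a factor $\epsilon$. By \eqref{eq:remainder}, $|\ip{\tilde r_\tau}{z_\tau-z_s}|\le C\epsilon$.

The last term comes with a factor $\epsilon^2$, and we need
\begin{equation}
\label{eq:wavewave}
\ip{\tilde q_\tau}{W_\tau-W_s}\ge\kappa(\tau_+-s_+)-C.
\end{equation}
For $\tau<0$ the left side is zero and $\tau_+-s_+\le0$. For $\tau\ge0$ we have $\ip{q_\tau}{W_\tau-W_s}=J(\tau-s_+)$ with $|\tau-s_+|\le n$, so Lemma \ref{lem:wave} applies. If $\tau=0$, then $\tilde q_0=(1+\nu_{t(0)})q_0$, so the left side is at least $-C$, while again $\tau_+-s_+\le0$. If $\tau\ge1$, shifting the summation index gives, for every $s'$,
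\[
|\ip{q_\tau-q_{\tau-1}}{W_{s'}}|=\Big|\sum_i\psi_{\tau-i}\,\Delta_{s'_+-i}\Big|\le\sum_k\Delta_k^2\le C.
\]
Replacing $q_\tau$ by $\tilde q_\tau$ therefore changes the inner product by at most $C$. This proves \eqref{eq:wavewave} and \eqref{eq:key}.

Now define
\[
F_\tau=hS^2\epsilon^2\kappa\,\tau_+,\qquad
F(\xi)=\max_{-N\le\tau\le n}\big\{F_\tau+\ip{\bar g_\tau}{\xi-\xi_\tau}\big\}.
\]
For small $\epsilon$, \eqref{eq:key} shows that at $\xi_s$ every piece $\tau\ne s$ is at most $F_s-hS^2/2$. Hence $F$ is convex and $G$-Lipschitz, $F(\xi_s)=F_s\ge0$, and $F$ is affine with gradient $\bar g_s$ near $\xi_s$.

\medskip\noindent\textbf{Waiting until step $t_0=t(-N)$.}
A hard instance can be delayed by an oracle that returns zero subgradients at first \citep{liulu}. To obtain true gradients, we instead add a coordinate that acts as a clock. Let $y_1=0,y_2,\dots$ be the unprojected one-dimensional AMSBound iterates for gradients equal to $\zeta>0$ before step $t_0$ and zero afterwards. The momenta lie in $[0,\zeta]$ and are positive before $t_0$, so
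\[
y_1>\dots>y_{t_0}\ge\dots\ge y_{T+1}\ge-\zeta\sum_{t\le T}\eta_u(t).
\]
Choose $\zeta\le G$ small enough that $y_{T+1}\ge-hS$, and pick $y^\circ\in(y_{t_0},y_{t_0-1})$. The problem is
\[
f(\xi,y)=\max\{F(\xi),\ \zeta(y-y^\circ)\},\qquad
\feas=[0,2hSn^b]^{2n+N+2}\times[-hS,0],\qquad x_1=(\xi_{-N},0).
\]
It satisfies $d\le Cn$ and $dD_\infty^2\le Cn^{1+\theta}/T\le C\epsilon\le D^2$.

We follow the algorithm by induction on $t$. Before step $t_0$ the clock piece is positive while $F(\xi_{-N})=0$, so the gradient is $(0,\zeta)$ and only $y$ moves. From step $t_0$ on the clock piece is negative, so $x_{t(\tau)}=(\xi_\tau,y_{t(\tau)})$ and the gradient is $(\bar g_\tau,0)$. All these points lie in $\feas$, and the projection never acts.

The function $f$ is affine near each of $x_1,\dots,x_T$. Convolving it with a symmetric smooth density of small support makes it differentiable everywhere. This preserves convexity, the Lipschitz constant, and the values and gradients at the iterates. Finally,
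\[
f(x_T)-f(x^*)\ge f(x_T)-f(x_{t_0})=F_n=hS^2\epsilon^2\sigma^2b^2n^\theta\ge c\,\theta^2n^\theta/\sqrt T.
\]
The bound on $\err_T$ follows by taking $n=\lfloor(\epsilon T)^{1/(1+\theta)}\rfloor$.
\end{proof}

The theorem needs no specially designed bound functions. It covers those of \citet{adabound} in the regime $\gamma\asymp1/T$, where \citet[Claim 1]{savarese} showed that AdaBound can stall.

\begin{claim}
\label{claim:default}
The functions $\eta_l(t)=1-\frac1{\gamma t+1}$ and $\eta_u(t)=1+\frac1{\gamma t}$ are $\Lambda$-regular at $T$ with $\Lambda=1+\frac4{\gamma T}$, and they have $\theta=\frac2\pi\arccos\frac{\gamma T}{1+\gamma T}$.
\end{claim}

\begin{proof}
We have $\eta_l=1/\eta_u$, so $\sigma=\eta_l(T)$. On $[T/2,T]$ we have $1\le\eta_u\le1+2/(\gamma T)$, and both derivatives have magnitude at most $1/(\gamma t^2)\le4/(\gamma T^2)$.
\end{proof}

\section{A Matching Guarantee}
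\label{sec-guarantee}

We now show that the exponent in Theorem \ref{thm:lower} is the worst possible, even with noise and arbitrary constraints. The argument applies to any rule for the learning rates. Write $w_t=\eta_t^{-1}$, and measure the total increase of its entries during the last $n$ steps by
\[
V_i(n)=\sum_{t=T-n}^{T-1}(w_{t+1,i}-w_{t,i})_+.
\]

\begin{thm}
\label{thm:upper}
Run \eqref{eq:update} on a $(D,G)$-problem, with $m_t$ as in Algorithm \ref{alg} and with $\eta_t$ any positive vector determined by $g_1,\dots,g_t$. Let $1\le n<T$ and $a\in(0,1)$. Suppose that, almost surely, for all $i$ and all $t\in[T-n,T]$,
\begin{equation}
\label{eq:variation}
0<\emin\le\eta_{t,i}\le\emax,\qquad V_i(n)\le\sin^2(\pi a/2)\,w_{T,i}.
\end{equation}
Then
\begin{equation}
\E f(x_T)-f(x^*)\le\frac{D^2}{\emin n}+\frac{2GD}{(1-\beta_1)n}+\frac{13\,\emax G^2}{1-\beta_1}\cdot\frac{n^a}{a}.
\end{equation}
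\end{thm}

Like \citet{shamir} and \citet{zamani}, we compare each iterate with earlier ones. Here one set of comparison weights must work in all coordinates at once, although their learning rates drop at different times. We use the autocorrelations of fractionally differenced noise \citep{hosking}:
\begin{equation}
\label{eq:kernel}
k_0=1,\qquad k_{j+1}=\frac{2j+1-a}{2j+1+a}\,k_j,\qquad K_m=\sum_{j=0}^{m-1}k_j.
\end{equation}
The sequence $k_j$ is positive and decreasing. Inequality \eqref{eq:HS} below is a case of the bound of \citet{helson} on the angle between the past and the future of a stationary sequence, and we include their short argument.

\begin{lem}
\label{lem:kernel}
\emph{(i)} $K_m\ge m^{1-a}/2$ for all $m\ge1$.

\noindent\emph{(ii)} If positive numbers $w_s,\dots,w_T$ satisfy $\sum_{t=s}^{T-1}(w_{t+1}-w_t)_+\le\sin^2(\pi a/2)\,w_T$, then for all real $u_s,\dots,u_T$,
\begin{equation}
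\label{eq:positive}
\sum_{s\le r\le t\le T}w_t\,k_{t-r}\,u_tu_r\ge0.
\end{equation}
\end{lem}

\begin{proof}
(i) Convexity of $\operatorname{artanh}$ on $[0,1)$ gives $\frac{1-az}{1+az}\ge(\frac{1-z}{1+z})^a$. With $z=1/(2j+1)$ and $j\ge1$, this reads $k_{j+1}/k_j\ge(j/(j+1))^a$. Hence $k_m\ge\frac{1-a}{1+a}m^{-a}$. By \eqref{eq:kernel},
\[
2(1-a)k_j=(2j+1+a)k_{j+1}-(2j-1+a)k_j.
\]
Summing over $j<m$ gives
\[
2(1-a)K_m=(2m-1+a)k_m+1-a\ge(1+a)mk_m\ge(1-a)m^{1-a}.
\]

(ii) Let $\mu(\omega)=|1-e^{\ii\omega}|^{a-1}=(2\sin\frac\omega2)^{a-1}$ on $(0,2\pi)$, and let $c_j=\int\mu(\omega)\cos(j\omega)\,d\omega$. The derivative of $\sin^a(\frac\omega2)\cos((j+\frac12)\omega)$ integrates to zero, which gives $a(c_j+c_{j+1})=(2j+1)(c_j-c_{j+1})$. Thus $k_j=c_j/c_0$. With $\|X\|_\mu^2=c_0^{-1}\int|X|^2\mu$, we get
\[
\mathcal Q(u):=\sum_{r,t=s}^Tk_{|t-r|}u_tu_r=\Big\|\sum_tu_te^{\ii t\omega}\Big\|_\mu^2\ge0.
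\]
Let $\lambda=\sin(\pi a/2)$, and let $u_{\le\tau}$ be $u$ with the entries after $\tau$ set to zero. We first show
\begin{equation}
\label{eq:HS}
\lambda^2\mathcal Q(u_{\le\tau})\le\mathcal Q(u).
\end{equation}

The function $(1-z)^{a-1}$ is analytic in the unit disk. Its boundary function $H(\omega)$ satisfies $\int He^{\ii j\omega}d\omega=0$ for $j\ge1$. Here the passage to the boundary is justified by dominated convergence, since $|1-Re^{\ii\omega}|\ge\sqrt R\,|1-e^{\ii\omega}|$ for $R\in(0,1)$. Also $|H|=\mu$ and $|\arg H|\le\pi(1-a)/2$, so $\cos\arg H\ge\lambda$ and
\[
|\mu-\lambda H|^2=\mu^2\big(1-2\lambda\cos\arg H+\lambda^2\big)\le(1-\lambda^2)\mu^2.
\]
Put $X=\sum_{t\le\tau}u_te^{\ii t\omega}$ and $Z=\sum_{t>\tau}u_te^{\ii t\omega}$. The product $Z\overline X$ contains only frequencies $j\ge1$, so
\[
c_0^{-1}\Big|\int Z\overline X\mu\Big|=c_0^{-1}\Big|\int Z\overline X(\mu-\lambda H)\Big|\le\sqrt{1-\lambda^2}\,\|X\|_\mu\|Z\|_\mu.
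\]
Expanding $\|X+Z\|_\mu^2$ and completing the square gives $\|X+Z\|_\mu^2\ge\lambda^2\|X\|_\mu^2$, which is \eqref{eq:HS}.

Twice the sum in \eqref{eq:positive} equals $\sum_tw_tu_t^2$ plus
\[
\sum_{r,t=s}^Tw_{\max(r,t)}k_{|t-r|}u_tu_r
=w_T\mathcal Q(u)-\sum_{\tau=s}^{T-1}(w_{\tau+1}-w_\tau)\,\mathcal Q(u_{\le\tau}).
\]
By \eqref{eq:HS}, this is at least $\big(w_T-\lambda^{-2}\sum_\tau(w_{\tau+1}-w_\tau)_+\big)\mathcal Q(u)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $u_t=x_{t+1}-x_t$ and $E_t=\E f(x_t)$, and note that $\|m_t\|\le G$. The optimality condition of the projection is
\begin{equation}
\label{eq:proj}
\ip{m_t}{x_{t+1}-y}\le-\ip{w_t\odot u_t}{x_{t+1}-y}\qquad\text{for all }y\in\feas.
\end{equation}
Taking $y=x_t$ gives $\|u_t\|\le\emax G$ for $t\in[T-n,T]$.

To handle momentum, let $Y_s,\dots,Y_T$ be any vectors. By \eqref{eq:momentum}, summation by parts, and the monotonicity of $\nu_t$,
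\begin{equation}
\label{eq:parts}
\begin{split}
\sum_{t=s}^T\ip{g_t-m_t}{Y_t}
&=\nu_T\ip{m_T}{Y_T}-\nu_s\ip{m_{s-1}}{Y_s}+\sum_{t=s}^{T-1}\ip{m_t}{\nu_tY_t-\nu_{t+1}Y_{t+1}}\\
&\le\nu G\Big(2\max_{s\le t\le T}\|Y_t\|+\sum_{t=s}^{T-1}\|Y_{t+1}-Y_t\|\Big).
\end{split}
\end{equation}

\medskip\noindent\textbf{The last $n+1$ iterates are good on average.}
By \eqref{eq:proj}, for every $y\in\feas$,
\[
\ip{m_t}{x_t-y}\le\frac12\sum_iw_{t,i}\big[(x_{t,i}-y_i)^2-(x_{t+1,i}-y_i)^2\big]+\emax G^2.
\]
We sum over $t$ and apply \eqref{eq:parts} to $Y_t=x_t-y$, which has norm at most $D$. This gives
\begin{equation}
\label{eq:window}
\sum_{t=T-n}^T\ip{g_t}{x_t-y}\le\frac{D_\infty^2}2\sum_i\big(w_{T-n,i}+V_i(n)\big)+2\nu GD+\frac{(n+1)\emax G^2}{1-\beta_1}.
\end{equation}
By \eqref{eq:variation}, the first term on the right is at most $D^2/\emin$. Taking $y=x^*$ and expectations, we find an index $s_0\in[T-n,T]$ with
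\begin{equation}
\label{eq:good}
E_{s_0}-f(x^*)\le\frac{D^2}{\emin n}+\frac{2\nu GD}n+\frac{\emax G^2}{1-\beta_1}.
\end{equation}

\medskip\noindent\textbf{The objective cannot rise quickly.}
Fix $s\in[T-n,T-1]$. For $s\le t\le T+1$ define
\[
Y_t=\sum_{r=s}^{t-1}k_{t-1-r}\,u_r=\sum_{r=s}^{t-1}\lambda_{t,r}(x_t-x_r),
\]
where $\lambda_{t,s}=k_{t-1-s}$ and $\lambda_{t,r}=k_{t-1-r}-k_{t-r}$ for $r>s$. These weights are deterministic and non-negative. We have $Y_s=0$ and
\begin{equation}
\label{eq:Y}
\|Y_{t+1}-Y_t\|=\Big\|u_t-\sum_{r=s}^{t-1}(k_{t-1-r}-k_{t-r})u_r\Big\|\le2\emax G.
\end{equation}
Apply \eqref{eq:proj} with $y=x_r$ and weight $\lambda_{t+1,r}$, sum over $r$ and $t$, and use Lemma \ref{lem:kernel}(ii) in each coordinate:
\[
\sum_{t=s}^T\ip{m_t}{Y_{t+1}}\le-\sum_i\ \sum_{s\le r\le t\le T}w_{t,i}\,k_{t-r}\,u_{t,i}u_{r,i}\le0.
\]
By \eqref{eq:Y}, replacing $Y_{t+1}$ with $Y_t$ costs at most $2\emax G^2(T-s+1)\le4\emax G^2(T-s)$. By \eqref{eq:parts} and \eqref{eq:Y}, replacing $m_t$ with $g_t$ then costs at most $6\nu\emax G^2(T-s)$. So, almost surely,
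\begin{equation}
\label{eq:pathwise}
\sum_{t=s}^T\ip{g_t}{Y_t}\le B_0(T-s),\qquad B_0=\frac{6\emax G^2}{1-\beta_1}.
\end{equation}

For $r\le t$, the loss $f_t$ is convex and independent of $(x_r,x_t)$, so $\E\ip{g_t}{x_t-x_r}\ge E_t-E_r$. Hence $\E\ip{g_t}{Y_t}\ge\sum_{r=s}^{t-1}k_{t-1-r}(E_{r+1}-E_r)$, and \eqref{eq:pathwise} yields
\[
A_s:=\sum_{r=s}^{T-1}K_{T-r}(E_{r+1}-E_r)\le B_0(T-s)\qquad\text{for every }s\in[T-n,T-1].
\]
The numbers $\chi_r=1/K_{T-r}$ are positive and increase with $r$. Therefore
\[
E_T-E_s=\chi_sA_s+\sum_{r=s+1}^{T-1}(\chi_r-\chi_{r-1})A_r
\le B_0\sum_{r=s}^{T-1}\chi_r
\le2B_0\sum_{m=1}^nm^{a-1}\le2B_0\frac{n^a}a.
\]
The equality is summation by parts. The first inequality substitutes $A_r\le B_0(T-r)$ and sums by parts again, and the second is Lemma \ref{lem:kernel}(i). The resulting bound also holds trivially for $s=T$. Adding it for $s=s_0$ to \eqref{eq:good}, and using $n^a/a\ge1$, completes the proof.
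\end{proof}

It remains to check \eqref{eq:variation} for AMSBound. Its learning rates can increase when the bound functions move, but regularity makes this effect small.

\begin{prop}
\label{prop:variation}
If the bound functions are $\Lambda$-regular at $T$ and $n\le T/2$, then AMSBound satisfies, for all gradient sequences and all $i$,
\begin{equation}
V_i(n)\le\Big(\sin^2\frac{\pi\theta}2+\frac{4\Lambda^4n}T\Big)w_{T,i}.
\end{equation}
\end{prop}

\begin{proof}
We have $w_{t,i}=\Phi_t(\hat v_{t,i})$, where $\Phi_t(v)=\sqrt t\,\Clip(\sqrt v/\alpha,1/\eta_u(t),1/\eta_l(t))$ is non-decreasing in $v$. On $[T/2,T]$, the clipping endpoints are at most $\Lambda$ and change by at most $\Lambda^3/T$ per step. Hence $|\Phi_{t+1}(v)-\Phi_t(v)|\le\delta:=2\Lambda^3/\sqrt T$. Since $\hat v_{t,i}$ is non-decreasing, $w_{t+1,i}\ge w_{t,i}-\delta$, and so $V_i(n)\le w_{T,i}-w_{T-n,i}+n\delta$. Also,
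\[
w_{T-n,i}\ge\Phi_T(0)-n\delta=\frac{\sqrt T}{\eta_u(T)}-n\delta\ge\sigma^2w_{T,i}-n\delta.
\]
Thus $V_i(n)\le(1-\sigma^2)w_{T,i}+2n\delta$. The claim follows from $1-\sigma^2=\sin^2(\pi\theta/2)$ and $w_{T,i}\ge\sqrt T/\Lambda$.
\end{proof}

Together with Theorem \ref{thm:lower}, this gives our main result.

\begin{cor}
\label{cor:main}
Assume \eqref{eq:G}, let $T\ge C$, and let the bound functions be $\Lambda$-regular at $T$. Then
\begin{equation}
\label{eq:main}
c\,\theta^2\,T^{-\rho(\theta)}\ \le\ \err_T\ \le\ C\Big(\theta+\frac1{\log T}\Big)^{-2}T^{-\rho(\theta)}.
\end{equation}
The upper bound does not require \eqref{eq:G}. In particular, for a fixed ratio $\eta_u(T)/\eta_l(T)>1$ we have $\err_T=\Theta(T^{-\rho(\theta)})$.
\end{cor}

\begin{proof}
The lower bound is Theorem \ref{thm:lower}, and is trivial for $\theta=0$. For the upper bound take
\[
a=\theta+\frac1{\log T},\qquad
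n=\Big\lfloor\min\Big\{T^{1/(1+\theta)},\ \frac T{4\Lambda^4\log^2T}\Big\}\Big\rfloor.
\]
For $T\ge C$ we have $a<1$ and $1\le n\le T/2$. Moreover,
\[
\sin^2\frac{\pi a}2-\sin^2\frac{\pi\theta}2=\sin\frac{\pi(a+\theta)}2\,\sin\frac{\pi(a-\theta)}2\ge\sin^2\frac{\pi(a-\theta)}2\ge\frac1{\log^2T}.
\]
By Proposition \ref{prop:variation}, condition \eqref{eq:variation} holds with $\emin=1/(\Lambda\sqrt T)$ and $\emax=\Lambda\sqrt{2/T}$. Since $n^a\le e\,n^\theta$, Theorem \ref{thm:upper} gives
\[
\err_T\le C\Big(\frac{\sqrt T}n+\frac{n^\theta}{a\sqrt T}\Big)\le C\Big(\frac{T^{-\rho(\theta)}}a+\frac{\log^2T}{\sqrt T}\Big).
\]
Finally, $(a\log T)^2\le8T^{a/2}\le CT^{\theta/(1+\theta)}$, so the last term is at most $Ca^{-2}T^{-\rho(\theta)}$.
\end{proof}

\begin{rmk}
\label{rmk:regret}
Regret does not detect this slowdown. Inequality \eqref{eq:window} holds for every gradient sequence bounded by $G$, and does not use the bound on $V_i(n)$ in \eqref{eq:variation}. With Proposition \ref{prop:variation} and $n=\lfloor T/2\rfloor$, it bounds the regret over $[T/2,T]$ by $C\sqrt T$, whatever $\theta$ is. The average of these iterates therefore has error $O(1/\sqrt T)$. If the bound functions are $\Lambda$-regular at every horizon, summing over dyadic intervals gives total regret $O(\sqrt T)$.
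\end{rmk}

\section{Consequences for AMSBound and SGD}
\label{sec-sgd}

Dampened momentum SGD is the case $\theta=0$ of Corollary \ref{cor:main}, so its last iterate has error $O(\log^2T/\sqrt T)$ on every $(D,G)$-problem. Table \ref{tab} compares this with AMSBound. Since $\theta=\frac2\pi\arctan\sqrt{\eta_u/\eta_l-1}$, a ratio of $1+\delta$ with small $\delta$ lowers the exponent by about $\frac2\pi\sqrt\delta$.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
$\eta_u(T)/\eta_l(T)$ & $1$ (SGD) & $4/3$ & $2$ & $4$\\
\midrule
$\theta$ & $0$ & $1/3$ & $1/2$ & $2/3$\\
Average over $[T/2,T]$ & $O(T^{-1/2})$ & $O(T^{-1/2})$ & $O(T^{-1/2})$ & $O(T^{-1/2})$\\
Last iterate & $O(T^{-1/2}\log^2T)$ & $\Theta(T^{-1/4})$ & $\Theta(T^{-1/6})$ & $\Theta(T^{-1/10})$\\
\bottomrule
\end{tabular}
\caption{Worst-case error of AMSBound for several ratios between the bound functions.}
\label{tab}
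\end{table}

The last column describes the usual bound functions at step $T=1/\gamma$, where they equal $1/2$ and $2$. By Claim \ref{claim:default}, as $\gamma\to0$ the worst-case error at that step is $\Theta(\gamma^{1/10})$, while the averaged iterate has error $O(\gamma^{1/2})$.

Under assumption \eqref{eq:M} there is no polynomial loss, for either method.

\begin{cor}
\label{cor:M}
Assume \eqref{eq:M}, with the second fraction read as zero for $t=1$. Then AdaBound and AMSBound both satisfy $\E f(x_T)-f(x^*)=O(\log^2T/\sqrt T)$ on $(D,G)$-problems, with a constant depending only on $D,G,M,R_\infty,\beta_1$.
\end{cor}

\begin{proof}
By \eqref{eq:M}, $t/\eta_l(t)\le M+(t-1)/\eta_l(t-1)$, so $1/M\le\eta_l\le\eta_u\le R_\infty$. As in the proof of Theorem 3 of \citet{savarese},
\[
w_{t,i}-w_{t-1,i}\le\frac{\sqrt t}{\eta_l(t)}-\frac{\sqrt{t-1}}{\eta_u(t-1)}\le\frac M{\sqrt t}.
\]
Hence $V_i(n)\le2MR_\infty(n/T)\,w_{T,i}$ for $n\le T/2$. For large $T$, apply Theorem \ref{thm:upper} with $a=1/\log T$ and $n=\lfloor T/(2MR_\infty\log^2T)\rfloor$, using $\sin(\pi a/2)\ge a$.
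\end{proof}

Because \eqref{eq:main} is uniform in $\theta$, it also gives the weakest assumption on regular bound functions that can replace \eqref{eq:M} for AMSBound.

\begin{cor}
\label{cor:threshold}
Fix $\Lambda$ and assume \eqref{eq:G}. For each large $T$, let the bound functions be $\Lambda$-regular at $T$; they may depend on $T$. Then $\err_T\le(\log T)^{O(1)}/\sqrt T$ if and only if
\begin{equation}
\label{eq:threshold}
\frac{\eta_u(T)}{\eta_l(T)}-1=O\bigg(\Big(\frac{\log\log T}{\log T}\Big)^2\bigg).
\end{equation}
\end{cor}

\begin{proof}
The left side of \eqref{eq:threshold} is $\tan^2(\pi\theta/2)$, so \eqref{eq:threshold} is equivalent to $\theta\log T=O(\log\log T)$. If this holds, \eqref{eq:main} gives $\sqrt T\,\err_T\le CT^\theta\log^2T=(\log T)^{O(1)}$. Conversely, suppose $\sqrt T\,\err_T\le\log^AT$. Then \eqref{eq:main} gives $c\,\theta^2T^{\theta/2}\le\log^AT$. So either $\theta\le1/\log T$ or $T^{\theta/2}\le C\log^{A+2}T$, and in both cases $\theta\log T=O(\log\log T)$.
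\end{proof}

For the usual bound functions with $\gamma T\ge1$, condition \eqref{eq:threshold} reads $\gamma T=\Omega((\log T/\log\log T)^2)$. The original requirement of \citet{adabound}, that the bounds be monotone with a common limit, is not sufficient. For example, $\eta_l(t)=1$ and $\eta_u(t)=1+1/\log(t+2)$ meet it and are $2$-regular at every horizon. The regret is $O(\sqrt T)$ by Remark \ref{rmk:regret}, but under \eqref{eq:G} Corollary \ref{cor:main} gives
\[
\err_T=\frac1{\sqrt T}\exp\Big(\big(\tfrac2\pi+o(1)\big)\sqrt{\log T}\Big).
\]

\section{Discussion}

We determined the worst-case last-iterate rate of AMSBound, up to constants, for every fixed ratio $\eta_u/\eta_l>1$. The guarantee of \citet{savarese} extends to the last iterate at a polylogarithmic cost. For AMSBound with regular bound functions, its assumption can be weakened to \eqref{eq:threshold} and no further.

The slowdown comes from coordinates lowering their learning rates at different times. On a deterministic problem without momentum, any scalar learning rates within a constant factor of $1/\sqrt t$ give error $O(\log T/\sqrt T)$, by the bounds for general step sizes in \citet{zamani} and \citet{liuzhou}. Averaging also removes the slowdown, by Remark \ref{rmk:regret}.

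As in \citet{harvey}, our hard problem depends on the horizon, and its dimension, of order $T^{1/(1+\theta)}$, grows with it. In smaller dimensions Theorem \ref{thm:lower} gives $\Omega(d^\theta/\sqrt T)$ for a fixed ratio, and we have not shown that this dependence on $d$ is tight. The factors $\theta^{\pm2}$ in \eqref{eq:main} also leave a gap as $\theta\to0$, which is why Corollary \ref{cor:threshold} is stated up to logarithmic factors.

\end{document}
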